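\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\m}{\mathsf m}
\newcommand{\seeapp}[1]{\noindent\emph{Proof:} See Appendix~\ref{#1}.\hfill$\Box$\medskip}

\begin{document}
\title{The Energy--Latency Limit of Nonconvex Federated Learning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least energy with which a wireless network can train a nonconvex model by a deadline. The minimum is taken over all randomized first-order federated learning (FL) algorithms, together with their user schedules, CPU frequencies, transmit powers, and bandwidths. The local losses have curvature in $[-\gamma,L]$, and the users may differ in data size, hardware, and channel gain. We show that the minimum energy is described by a closed-form computation term plus the value of one convex bandwidth allocation problem. A multi-speed algorithm attains this value up to universal constants in time and energy. A converse matches it up to constants when the number of device types is bounded, and up to one logarithmic factor in general. For $K$ identical users, initial loss gap $\Delta$, and target gradient norm $\epsilon$, let $S=\sqrt{L\gamma}\,\Delta/\epsilon^2$. For small $\epsilon$, the network needs $\Theta(\sqrt K S)$ gradient evaluations and uploads, yet its total computation energy is only that of one device evaluating $S$ gradients. Every scheme with a fixed frequency per user spends $\Omega(\sqrt K)$ times more computation energy, and every scheme with full synchronous rounds spends $\Omega(K)$ times more.
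\end{abstract}

\section{Introduction}
A device that takes part in federated learning (FL) spends energy on computing gradients and on uploading them. Both tasks are cheaper when done slowly, so a training deadline has a price in energy. Yang \emph{et al.} \cite{yang} modeled this tradeoff and optimized frequencies, powers, and bandwidths for one synchronous algorithm. They also proposed a proximal extension to losses with curvature in $[-\gamma,L]$, without quantifying its energy. Other energy-aware designs likewise begin with a fixed algorithm \cite{tran,ala}. Such designs cannot tell how much of the energy is required by the learning task itself. We answer this question for nonconvex losses.

Some of the resources involved have been studied separately. For an average of $K$ components, variance reduction finds an $\epsilon$-stationary point with $O(K+\sqrt KL\Delta/\epsilon^2)$ gradients \cite{spider}. Bounded nonconvexity allows fewer \cite{natasha,lan,condat}. For components with curvature in $[-\gamma,L]$, the lower bounds of \cite{zhougu,han} have leading term $\min\{\sqrt{KL\gamma},L\}\Delta/\epsilon^2$, which stops growing at $K=L/\gamma$. A matching gradient count for $\gamma=L$ was, to our recollection, announced in \cite{dense}, and we do not claim that special case. Optimal running times with unequal workers are known when every worker can access all data \cite{freya}. For private data and noisy gradients, the mean computation time governs the noise term, while the remaining term involves the slowest worker \cite{maranjyan}. However, these works take the speeds as given. With adjustable speeds, energy depends on how urgently each gradient is needed, and neither a gradient count nor a running time determines it.

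The main contribution of this paper is a characterization of the energy--latency tradeoff over all first-order FL algorithms. In particular:
\begin{itemize}
\item We give an explicit function $\Phi(T)$ that describes the minimum energy and the minimum completion time for every $\gamma\in(0,L]$, under peak frequency, peak power, and shared bandwidth constraints.
\item We attain it with an algorithm in which each user computes a few gradients quickly and most gradients slowly.
\item We prove a converse that allows randomization, asynchrony, local steps, and uploads that carry everything the sender knows. It is tight up to a constant for a bounded number of device types, and up to $O(\log K)$ for arbitrary devices with equal data sizes.
\item As a consequence, the number of component gradients needed at high accuracy is $\Theta(\sqrt{KL\gamma}\,\Delta/\epsilon^2)$ for all $K\ge2$ and all $\gamma$. For $K>L/\gamma$, this improves the lower bounds of \cite{zhougu,han} by a factor of order $\sqrt{K\gamma/L}$.
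\end{itemize}

The algorithm builds on nested variance reduction \cite{snvrg}, negative momentum \cite{katyusha}, Poisson update times \cite{even}, and proximal terms on several time scales \cite{jaillet}. The converse builds on the chains and soft projections of \cite{carmon}, on alternating ownership of links \cite{arjevani,woodworth}, and on spreading a hidden direction over many components behind a smooth gate, an idea that we recall from \cite{dense}. The proofs are self-contained.

Section II presents the system model. Section III states the main theorem and the algorithm. Section IV gives the converse. Section V evaluates special cases, and Section VI concludes.

\section{System Model}
One base station (BS) serves $K\ge2$ users. User $k$ holds a fraction $\pi_k\in(0,1/2]$ of the data and has a local loss $F_k$. Throughout, $C$ denotes a universal constant that may change between occurrences. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

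\subsection{Computation and Transmission Model}
We use the physical model of \cite{yang}, but let all resources vary in time.

\subsubsection{Local Computation}
An \emph{evaluation} by user $k$ returns $F_k(x)$ and $\nabla F_k(x)$ at a point $x$ chosen when it starts. It takes $W_k$ CPU cycles. The processor runs at frequency $f_k(t)\le f_k^{\max}$, draws power $\kappa f_k(t)^3$, and may be shared among evaluations. Other arithmetic is free.

\subsubsection{Wireless Transmission}
An \emph{upload} has $s$ bits, which represent one vector. With bandwidth $b$ and power $p$, it proceeds at rate $b\log_2(1+g_kp/(N_0b))$, where $g_k$ is the channel gain and $N_0$ the noise density. Its content is fixed when it starts and is received when it ends. The BS schedules the uploads and assigns their bandwidths and powers. At every instant, the total bandwidth is at most $B$ and the total power of user $k$ is at most $p_k^{\max}$. An evaluation followed by an upload therefore takes at least
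\begin{equation}
\tau_k=\frac{W_k}{f_k^{\max}}+\frac{s}{B\log_2\big(1+g_kp_k^{\max}/(N_0B)\big)}.
\end{equation}

\subsubsection{Information Broadcast}
Computation at the BS and the downlink are instantaneous and free. Thus every user knows whatever the BS knows.

\subsection{FL Model}
The global loss is $F=\sum_k\pi_kF_k$. An instance, of any finite dimension, is \emph{admissible} if:
\begin{itemize}
\item[-] A1: $F_k+\frac\gamma2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F_k$ are convex for every $k$, where $0<\gamma\le L$.
\item[-] A2: $F(0)-\inf F\le\Delta$.
\end{itemize}
The case $\gamma=L$ covers all losses with $L$-Lipschitz gradients. Define
\begin{equation}
Q=1+\frac L\gamma,\qquad L_k=\pi_kQ,\qquad I=\frac{\gamma\Delta}{\epsilon^2}.
\end{equation}
For a set $\mathcal A$ of users, $\pi_{\mathcal A}$ and $L_{\mathcal A}$ denote sums over $\mathcal A$. The smallest values are $\pi_{\min}$ and $L_{\min}$. We assume that $\epsilon$ is small enough that
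\begin{equation}\label{small}
I\min\{1,L_{\min}\}\ge C_0\ln Q,
\end{equation}
where $C_0$ is a large universal constant. This makes start-up costs negligible. Dividing the losses by $\gamma$, we take $\gamma=1$ in the algorithm and in all proofs, so that $I=\Delta/\epsilon^2$.

A \emph{scheme} makes each party's decisions measurable functions of its own history and a shared random seed. The number of evaluations it starts has a finite bound that does not depend on the losses or their dimension. A scheme is \emph{correct} if, on every admissible instance, the BS outputs a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$.

\section{Resource Allocation for Energy Minimization}
\subsection{Problem Formulation}
Let $E^*(T)$ be the infimum of all $E$ such that some correct scheme always stops by time $T$ and always spends total energy at most $E$. The infimum of the empty set is $\infty$.

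Two quantities describe $E^*$. First, for a positive vector $a=(a_1,\dots,a_K)$, let $\m(a)$ be the unique solution $\theta>0$ of
\begin{equation}\label{mean}
\sum_{k}L_k\min\Big\{\frac{a_k}\theta,\frac{a_k^2}{\theta^2}\Big\}=1.
\end{equation}
Second, let $r_k(\mu)=L_k/\sqrt{L_k+\mu_k}$, where $\mu$ always ranges over probability vectors. Let $U(T)$ be the value of the convex problem
\begin{equation}\label{prog}
\begin{aligned}
\min_{\mu,\ b\ge0,\ p\ge0}\quad&T\sum_kp_k\\
\text{s.t.}\quad&Tb_k\log_2\Big(1+\frac{g_kp_k}{N_0b_k}\Big)\ge sI\,r_k(\mu),\qquad p_k\le p_k^{\max},\qquad\forall k,\\
&\textstyle\sum_kb_k\le B.
\end{aligned}
\end{equation}
Here $Ir_k(\mu)$ is the number of uploads of user $k$, and $\mu$ is a budget for relieving users with poor channels. Set
\begin{equation}
\Phi(T)=\frac{\kappa\,\big(I\,\m(W)\big)^3}{T^2}+U(T)\quad\text{if }T\ge I\,\m(\tau),
\end{equation}
and $\Phi(T)=\infty$ otherwise. The function $\Phi$ is nonincreasing.

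Two users have the same \emph{type} if their parameters $(\pi_k,W_k,g_k,f_k^{\max},p_k^{\max})$ agree. Their losses may differ. Let $\Lambda$ be the smaller of $\log_2(1/\pi_{\min})$ and the number of types.

\begin{theorem}\label{main}
Under \eqref{small}, for every $T>0$,
\begin{equation}
\frac{\Phi(C\Lambda T)}{C\Lambda}\le E^*(T)\le C\,\Phi(T/C).
\end{equation}
In particular, if $T_0=\inf\{T:\Phi(T)<\infty\}$, the minimum completion time lies between $T_0/(C\Lambda)$ and $CT_0$.
\end{theorem}

Theorem \ref{main} follows from Theorems \ref{ach} and \ref{conv} below.

\subsection{Multi-Speed Algorithm}
The function $\phi_k=\pi_k(F_k+\frac12\|\cdot\|^2)$ is convex with $L_k$-Lipschitz gradient, and $F=\sum_k\phi_k-\frac12\|\cdot\|^2$. The algorithm writes $\nabla\phi_k$ as an old gradient plus increasingly recent corrections. Recent corrections must be computed quickly, but they can be sampled rarely.

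\subsubsection{Time scales}
Fix $\mu$. Let $a_k=\max\{W_k/\m(W),\tau_k/\m(\tau)\}$, and replace $a_k$ by $\max\{a_k,1\}$ if $\mu_k\ge L_k$. Let $\sigma_k$ be the largest integer power of two not exceeding $a_k$, and put $\nu_k=L_k\min\{\sigma_k,\sigma_k^2\}$. By \eqref{mean}, $\sum_k\nu_k\le3$. Let $H_k$ be the smallest power of two with
\begin{equation}\label{H}
H_k\ge\max\{2\sigma_k/\sqrt{\nu_k},\ 1/r_k(\mu)\}.
\end{equation}
Then $H_k>\sigma_k$. Users with $\sigma_k<1$ form the \emph{fast} set $\mathcal F$, and the others form the \emph{slow} set $\mathcal S$. Fast users have $\mu_k<L_k$. Slow users have $L_k^2H_k^2\le16\nu_k+4\mu_k$. Hence
\begin{equation}\label{par}
\sum_{\mathcal F}L_k\sigma_k^2\le3,\qquad\max_{\mathcal F}L_kH_k^2\le16,\qquad
L_{\mathcal S}\le\sum_{\mathcal S}L_k\sigma_k\le3,\qquad\sum_{\mathcal S}L_k^2H_k^2\le52.
\end{equation}
The \emph{levels} of user $k$ are the powers of two $h\in[\sigma_k,H_k]$, and sums over $h$ run over these levels. Define
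\begin{equation}
\eta_{k,h}=\frac{\sqrt{\sigma_k/h}+\sqrt{h/H_k}}7,\qquad
\omega_{k,h}=\frac{\eta_{k,h}}h,\qquad\lambda_{k,h}=\frac1{H_k^2\omega_{k,h}}.
\end{equation}
Note that $\sum_h\eta_{k,h}\le1$ and $\omega_{k,h}\le3\omega_{k,2h}$.

\subsubsection{Query points}
Virtual time is divided into epochs $[n,n+1)$. An \emph{$h$-block} is an interval $[ih,(i+1)h)$. In epoch $n$, the BS holds a model $x_n$ and evolves a vector $z(t)$ that starts at zero. Signals of the current epoch are taken to be zero before it. For such a signal $y$, let $\A_hy$ equal, on each $h$-block, the mean of $y$ over the $h$-block two places earlier.

For a fast user, put $\omega_k=1+\sum_{h\le1}\omega_{k,h}$ and define recursively
\begin{equation}\label{y}
\omega_k\bar y_k=z+\sum_{h\le1}\omega_{k,h}\A_h\bar y_k,\qquad
\omega_ky_k=\A_{\sigma_k}z+\sum_{h\le1}\omega_{k,h}\A_h\bar y_k.
\end{equation}
With $x_i=x_0$ for $i<0$, the query point of any user at level $h$ is
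\begin{equation}
Y_{k,h}=\begin{cases}
x_n+y_k,&h=\sigma_k<1,\\
x_n+\A_h\bar y_k,&\sigma_k<h<1,\\
x_n,&h=1,\\
x_{h(\lfloor n/h\rfloor-1)},&h>1.
\end{cases}
\end{equation}
Let $\delta_{k,H_k}=\nabla\phi_k(Y_{k,H_k})$, and let $\delta_{k,h}=\nabla\phi_k(Y_{k,h})-\nabla\phi_k(Y_{k,2h})$ for $h<H_k$. Each $\delta_{k,h}$ is constant on $h$-blocks.

\subsubsection{Model update}
We sample $\delta_{k,h}$ with independent random measures $\Xi_{k,h}$ of mean $dt$:
\begin{itemize}
\item If $h=H_k$, then $d\Xi_{k,h}=dt$.
\item If $1\le h<H_k$, then $d\Xi_{k,h}=(\zeta_{k,h}/q_{k,h})\,dt$. Here $\zeta_{k,h}$ is a fresh Bernoulli variable on each $h$-block, with mean $q_{k,h}=\min\{1,h\lambda_{k,h}\}$.
\item If $h<\min\{1,H_k\}$, then $\Xi_{k,h}$ has mass $1/\lambda_{k,h}$ at each point of a Poisson process of rate $\lambda_{k,h}$.
\end{itemize}
For a large universal constant $M\ge128$, the update is
\begin{gather}
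M\,dz=-\Big[Mz-x_n+\sum_{k\in\mathcal F}7L_k\sigma_k(z-\A_{\sigma_k}z)\Big]dt-\sum_{k,h}\delta_{k,h}\,d\Xi_{k,h},\label{dyn}\\
d_n=\frac13\int_n^{n+1}z\,dt,\qquad x_{n+1}=x_n+d_n.\label{step}
\end{gather}
Between block boundaries and Poisson points, \eqref{dyn} is linear with constant coefficients, so the BS solves it in closed form. The full method is Algorithm 1.

\begin{algorithm}[h]
\caption{Multi-Speed FL}
\begin{algorithmic}[1]
\STATE Draw all sampling measures in advance.
\STATE Run $R$ epochs of \eqref{dyn}--\eqref{step} from $x_0=0$.
\STATE Choose $\bar x$ uniformly from $x_0,\dots,x_{R-1}$, and set $x=\bar x$.
\FOR{$\lceil12\ln Q\rceil$ repetitions}
\STATE Restart from $x_0=x$ and run epoch $0$ with $4M(x-\bar x)$ added inside the bracket of \eqref{dyn}.
\STATE Set $x=x+d_0/2$.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

To analyze epoch $n$, let $\psi_k(d)=\phi_k(x_n+d)-\phi_k(x_n)-\langle\nabla\phi_k(x_n),d\rangle$. Let $v_n=\nabla F(x_n)+e_n$, where
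\begin{equation}\label{err}
e_n=\sum_{k\in\mathcal S}\big(\nabla\phi_k(Y_{k,\sigma_k})-\nabla\phi_k(x_n)\big)
+\sum_k\sum_{1\le h<H_k}\Big(\frac{\zeta_{k,h}}{q_{k,h}}-1\Big)\delta_{k,h}.
\end{equation}
The vector $v_n$ is constant during the epoch. The next lemma shows that an epoch achieves one third of the possible decrease of
\begin{equation}
P_n(d)=\langle v_n,d\rangle+\sum_{k\in\mathcal F}\psi_k(d)+\frac{3M}2\|d\|^2.
\end{equation}

\begin{lemma}\label{epoch}
Conditionally on the past and on the current Bernoulli variables, $\E P_n(d_n)\le\frac13\min P_n$. This remains true if a fixed vector is added both to $v_n$ and to the bracket in \eqref{dyn}.
\end{lemma}
\seeapp{aA}

\begin{theorem}\label{rate}
The output of Algorithm 1 satisfies $\E\|\nabla F(x)\|^2\le C\gamma\Delta/R$.
\end{theorem}
\seeapp{aB}

\subsection{Complexity Analysis}
User $k$ needs to supply $\delta_{k,h}$ only on the $h$-blocks where $\Xi_{k,h}$ has positive mass. We call this a \emph{job} of level $h$. It consists of at most two evaluations and one upload, and it can be spread over a whole $h$-block. The numbers of jobs are bounded by a geometric series dominated by the slowest level. Their computation energies are bounded by a geometric series dominated by the fastest level. This is why neither total contains a logarithm.

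\begin{theorem}\label{ach}
Suppose that $\Phi(T)<\infty$, and let $\mu$ solve \eqref{prog}. Algorithm 1 yields a correct scheme with completion time at most $CT$, computation energy at most $C\kappa(I\m(W))^3/T^2$, transmission energy at most $CU(T)$, and at most $CI\sum_kr_k(\mu)$ jobs.
\end{theorem}
\seeapp{aC}

\section{Lower Bounds for Arbitrary FL Schemes}
There are two obstacles to cheap training. Some gradients must be computed one after another, and some information is useful only after many users have supplied their parts. We express these obstacles through two kinds of nonempty \emph{groups} $\mathcal A$ of users:
\begin{itemize}
\item A \emph{serial group} has $\pi_{\mathcal A}\le1/2$ and strength $\alpha=\min\{L_{\mathcal A},\sqrt{L_{\mathcal A}}\}$. Any nonempty subset is a \emph{quorum}.
\item A \emph{joint group} has $L_{\mathcal A}\le1$ and strength $\alpha=(\sum_{\mathcal A}L_k^2)^{1/2}$. A subset $\mathcal B$ is a quorum if $\sum_{\mathcal B}L_k^2\ge\alpha^2/25$.
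\end{itemize}
A user \emph{reports} in a time interval if it performs an evaluation and then an upload, both entirely within the interval. A group is \emph{served} if a quorum reports in each of at least $c_0\alpha I$ intervals with disjoint interiors. Here $c_0>0$ is a small universal constant.

\begin{lemma}\label{groups}
Take any correct scheme and any finite family of groups with positive weights summing to one. There are an admissible instance and a run in which the served groups have total weight at least $3/4$.
\end{lemma}
\seeapp{aD}

A suitable family of groups gives a bound for any assignment of prices to users.

\begin{lemma}\label{price}
Let $c_1,\dots,c_K\ge0$. Let $\Lambda_c$ be the smaller of $\log_2(1/\pi_{\min})$ and the number of distinct ratios $c_k/L_k^2$. Every correct scheme has a run on an admissible instance in which user $k$ completes at least $n_k$ evaluations and $n_k$ uploads, where
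\begin{equation}
\sum_kc_kn_k\gtrsim\frac I{\sqrt{\Lambda_c}}\min_\mu\sum_kc_kr_k(\mu).
\end{equation}
\end{lemma}
\seeapp{aE}

Serial groups bound the time and the computation energy. Lemma \ref{price} and convex separation bound the transmission energy.

\begin{theorem}\label{conv}
If a correct scheme uses time at most $T$ and energy at most $E$, then $C\Lambda T\ge I\m(\tau)$ and $U(C\Lambda T)\le C\Lambda E$. Moreover, on some run its computation energy is at least $\kappa(I\m(W))^3/((C\Lambda)^3T^2)$.
\end{theorem}
\seeapp{aF}

\section{Special Cases and Comparisons}
\subsection{Identical Users}
We compare the optimum with two common designs. A \emph{round-based} scheme alternates a phase in which every user evaluates at least once with a phase in which every user uploads. In a \emph{fixed-frequency} scheme, each processor is either idle or runs at its own predetermined frequency.

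\begin{corollary}\label{hom}
Let all users have the same type, with $W$ cycles per evaluation, and let $S=\sqrt{L\gamma}\,\Delta/\epsilon^2$. Assume \eqref{small} and $T\ge CT_0$. In the worst case:
\begin{enumerate}
\item The minimum numbers of evaluations and of uploads are $\Theta(\sqrt KS)$, and the minimum computation energy is $\Theta(\kappa(SW)^3/T^2)$. One scheme attains all three.
\item Round-based schemes need $\Omega(KS)$ uploads and computation energy $\Omega(K\kappa(SW)^3/T^2)$.
\item Fixed-frequency schemes need computation energy $\Omega(\sqrt K\kappa(SW)^3/T^2)$.
\end{enumerate}
\end{corollary}
\seeapp{aG}

A centralized finite-sum algorithm is a scheme that uploads every evaluation. The count $\Theta(\sqrt KS)$ therefore also holds for randomized finite-sum optimization under A1, A2, and \eqref{small}.

\subsection{Heterogeneous Users}
Let $U_\infty$ be the limit of $U(T)$ when bandwidth and peak powers tend to infinity. An upload then costs $N_0s\ln2/g_k$.

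\begin{corollary}\label{het}
If $\gamma=L$, then
\[
I\m(a)\asymp\frac{L\Delta}{\epsilon^2}\sum_k\pi_ka_k,\qquad
U_\infty\asymp N_0s\,\frac{L\Delta}{\epsilon^2}\Big(\sum_k(\pi_k/g_k)^{2/3}\Big)^{3/2}.
\]
If $\gamma\le\pi_{\min}L$, then
\[
I\m(a)\asymp\frac{\sqrt{L\gamma}\,\Delta}{\epsilon^2}\Big(\sum_k\pi_ka_k^2\Big)^{1/2},\qquad
U_\infty\asymp N_0s\,\frac{\sqrt{L\gamma}\,\Delta}{\epsilon^2}\sum_k\frac{\sqrt{\pi_k}}{g_k}.
\]
\end{corollary}
\seeapp{aG}

Thus, for general smooth losses, slow devices matter through the data-weighted mean latency, and poor channels matter through a $2/3$-power sum. As the losses approach convexity, training becomes cheaper but relatively more sensitive to the worst devices.

\section{Conclusions}
We have characterized the energy needed to reach a stationary point by a deadline, over all first-order FL algorithms and resource allocations. Attaining the limit in general requires each device to work at several speeds. The factor $\Lambda$ remains between the two bounds when there are many device types, and we do not know whether it can be removed. The results concern high accuracy and worst-case dimension. As in \cite{yang}, uploads have a fixed size, and idle power and frequency switching are not charged.

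\appendices
\section{Proof of Lemma \ref{epoch}}\label{aA}
Shift the epoch to $[0,1)$. All second moments are finite, by induction over the finitely many blocks. When the Poisson measures are replaced by their means, the levels telescope, and the drift of $-Mz$ is
\[
\mathcal D=Mz+v_n+\sum_{k\in\mathcal F}\big[\nabla\psi_k(y_k)+7L_k\sigma_k(z-\A_{\sigma_k}z)\big].
\]
The vectors $\delta_{k,h}$ are predictable for the filtration of the Poisson processes. Fix $d$. The jump formula for $\frac M2\|z-d\|^2$, with its nonnegative terminal value dropped, gives
\begin{equation}\label{ito}
\E\int_0^1\langle\mathcal D,z-d\rangle\,dt\le\frac M2\|d\|^2
+\E\int_0^1\sum_{k\in\mathcal F}\ \sum_{h<\min\{1,H_k\}}\frac{\|\delta_{k,h}\|^2}{2M\lambda_{k,h}}\,dt.
\end{equation}

Fix a fast user and drop its index, so that $L$ stands for $L_k$ until the users are summed. Put $X_h=\|\nabla\psi(y)-\nabla\psi(\A_h\bar y)\|^2$. By \eqref{y},
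\[
z-d=\omega(\bar y-y)+(y-d)+\sum_{h\le1}\omega_h(y-\A_h\bar y),\qquad
\omega(\bar y-y)=z-\A_\sigma z.
\]
Take the inner product with $\nabla\psi(y)$. Use smoothness on the first term and convexity on the second. On the others, use
$\langle\nabla\psi(y),y-y'\rangle\ge\psi(y)-\psi(y')+\frac1{2L}\|\nabla\psi(y)-\nabla\psi(y')\|^2$.
The values $\psi(y)$ cancel, leaving
\begin{equation}\label{point}
\langle\nabla\psi(y),z-d\rangle\ge\omega\psi(\bar y)-\sum_{h\le1}\omega_h\psi(\A_h\bar y)-\psi(d)
-\frac L{2\omega}\|z-\A_\sigma z\|^2+\sum_{h\le1}\frac{\omega_hX_h}{2L}.
\end{equation}

Let $w(t)=1+\sum_{h\le1}\omega_h\mathbf 1\{t\ge1-2h\}$. Then $\int w\le3$, and integrating \eqref{y} gives $\int w\bar y=\int z=3d_n$. By Jensen's inequality and $\psi(0)=0$, the first two terms on the right of \eqref{point} integrate to at least
\[
\int_0^1w\,\psi(\bar y)\,dt\ge3\psi(d_n).
\]

The last term of \eqref{point} absorbs this user's noise in \eqref{ito}. Indeed, $\A_1\bar y=0$, so $\|\delta_h\|^2\le2X_h+2X_{2h}$ at every Poisson level. Since $\omega_h\le3\omega_{2h}$, the noise is at most $(4H^2/M)\sum_{h\le1}\omega_hX_h$. By \eqref{par}, $4H^2/M\le1/(2L)$.

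Next, expanding squares and applying Jensen's inequality gives
\[
\int_0^1\langle z-\A_\sigma z,z-d\rangle\,dt\ge\frac12\int_0^1\|z-\A_\sigma z\|^2dt-\sigma\|d\|^2.
\]
As $\omega\ge1/(7\sigma)$, the damping term in $\mathcal D$ absorbs the negative square in \eqref{point}, at a cost of $7L\sigma^2\|d\|^2$.

These costs sum over users to at most $21\|d\|^2$. Finally, $\int\langle z,z-d\rangle\ge\frac92\|d_n\|^2-\frac12\|d\|^2$. Substituting in \eqref{ito},
\[
3\,\E P_n(d_n)\le\langle v_n,d\rangle+\sum_{\mathcal F}\psi_k(d)+(M+21)\|d\|^2\le P_n(d).
\]
The argument holds for any constant vector $v_n$. \hfill$\Box$

\section{Proof of Theorem \ref{rate}}\label{aB}
For a point $x$, let $\hat x$ minimize the $(4M-1)$-strongly convex function $F+2M\|\cdot-x\|^2$. Put
\[
G(x)=F(x)-F(\hat x)-2M\|\hat x-x\|^2\ge0.
\]
We first show that
\begin{equation}\label{key}
\sum_k\frac{\|\nabla\phi_k(x)-\nabla\phi_k(x')\|^2}{L_k}\le6\big(G(x)+G(x')+M\|x-x'\|^2\big).
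\end{equation}
The gap $G(x)$ is at least the sum of the Bregman divergences of the $\phi_k$ between $x$ and $\hat x$. Hence $\sum_k\|\nabla\phi_k(x)-\nabla\phi_k(\hat x)\|^2/L_k\le2G(x)$. Optimality gives $\sum_k\nabla\phi_k(\hat x)=4Mx-(4M-1)\hat x$. By cocoercivity,
\[
\sum_k\frac{\|\nabla\phi_k(\hat x)-\nabla\phi_k(\hat x')\|^2}{L_k}
\le4M\langle x-x',\hat x-\hat x'\rangle-(4M-1)\|\hat x-\hat x'\|^2\le2M\|x-x'\|^2.
\]
Passing from $x$ to $x'$ through $\hat x$ and $\hat x'$ proves \eqref{key}.

\emph{Descent.} We have $F(x_n+d)-F(x_n)=\langle\nabla F(x_n),d\rangle+\sum_k\psi_k(d)-\frac12\|d\|^2$ and $0\le\sum_{\mathcal S}\psi_k(d)\le\frac32\|d\|^2$. With $|\langle e_n,d\rangle|\le\|e_n\|^2/M+M\|d\|^2/4$, this gives
\[
M\|d\|^2-\frac{\|e_n\|^2}M\le P_n(d)-\big(F(x_n+d)-F(x_n)\big)\le2M\|d\|^2+\frac{\|e_n\|^2}M.
\]
Let $Z=\sum_{n<R}\E[G(x_n)+M\|d_n\|^2]$. Summing Lemma \ref{epoch} over the epochs yields
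\begin{equation}\label{desc}
\frac Z3\le\Delta+\frac4{3M}\sum_{n<R}\E\|e_n\|^2.
\end{equation}

\emph{Estimation error.} The first sum in \eqref{err} has norm at most $\sum_{\mathcal S}L_k\sum_{n-2\sigma_k<i<n}\|d_i\|$. By Young's convolution inequality and \eqref{par}, its squared norms sum to at most $36\sum_{i<R}\|d_i\|^2$.

For fixed $n$, the terms of the second sum are orthogonal in expectation. To see this, take two terms and select the one whose block starts later, breaking ties arbitrarily. Its Bernoulli variable is independent of the two vectors and the other Bernoulli variable taken together. Also, $1/q_{k,h}-1\le H_k^2\eta_{k,h}/h^2$.

For $1\le h<H_k$, both query points in $\delta_{k,h}$ are models with indices in $(n-4h,n]$. By Cauchy--Schwarz, the sum of $\|\delta_{k,h}\|^2$ over the epochs is at most
$16h^2\sum_{i<R-1}\|\nabla\phi_k(x_{i+1})-\nabla\phi_k(x_i)\|^2$.
Since $\sum_h\eta_{k,h}\le1$, the total variance is at most
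\[
16\sum_{i<R-1}\E\sum_kH_k^2\|\nabla\phi_k(x_{i+1})-\nabla\phi_k(x_i)\|^2.
\]
For fast users, use $H_k^2\le16/L_k$ and \eqref{key}. Slow users contribute at most $52\|d_i\|^2$ to the inner sum. Thus $\sum_{n<R}\E\|e_n\|^2\le C_1Z$, where $C_1$ is universal and independent of $M$. For $M\ge8C_1$, \eqref{desc} gives $Z\le6\Delta$. Hence $\E G(\bar x)\le6\Delta/R$.

\emph{Final loop.} Let $\widehat F=F+2M\|\cdot-\bar x\|^2$, with minimizer $x^\dagger$. After a restart at $x$, we have $e_0=0$, so the linear coefficient of $P_0$ is $\nabla\widehat F(x)$. Therefore
\[
P_0(d)\le\widehat F(x+d)-\widehat F(x)\le P_0(d)+M\|d\|^2.
\]
Convexity gives $P_0(d/2)+M\|d/2\|^2\le P_0(d)/2$. By Lemma \ref{epoch}, each repetition multiplies the expected gap of $\widehat F$ by at most $5/6$. The final gap thus has conditional mean at most $G(\bar x)/Q^2$. Finally,
\[
\|\nabla F(x)\|\le4M\|x^\dagger-\bar x\|+Q\|x-x^\dagger\|.
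\]
By strong convexity, both terms have mean square at most $C\,\E G(\bar x)$. \hfill$\Box$

\section{Proof of Theorem \ref{ach}}\label{aC}
Take $R=\lceil CI\rceil$, so that $\E\|\nabla F(x)\|^2\le\epsilon^2/15$.

\emph{Schedule.} Insert a pause of virtual length one before every epoch. Insert an initial period of length $H_{\max}=\max_kH_k$ before every start or restart. Execute a job of level $h$ during the preceding $h$-block, with two exceptions. If $h\le1$ and the block is the first of an epoch, use the last $h$ units of the pause. If $h>1$ and the block is the first of the run, use $h$ units of the initial period. Jobs with $h>1$ are suspended during pauses.

Both query points are known when a job starts, and each user has at most one job per level at a time. The first half of a job is used for computation and the second half for the upload.

By \eqref{par}, $H_{\max}\le8/\min\{1,L_{\min}\}$. By \eqref{small}, the whole schedule has virtual length at most $CI$. The expected number of level-$h$ jobs of user $k$ is therefore at most $CI\lambda_{k,h}$. Let one virtual unit last $\theta=20T/I$ seconds. Since $T\ge I\m(\tau)$,
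\begin{equation}\label{tausig}
\tau_k\le2\sigma_kT/I.
\end{equation}

\emph{Computation.} Give a level-$h$ job frequency $4W_k/(\theta h)$. The frequencies active on one processor sum to at most twice the largest. By \eqref{tausig}, this is at most $f_k^{\max}$. The cube of the sum is at most eight times the sum of the cubes. Using $\eta_{k,h}\ge\frac17\sqrt{\sigma_k/h}$ and \eqref{H}, the expected computation energy is at most
\[
\frac{C\kappa I}{\theta^2}\sum_{k,h}\frac{\lambda_{k,h}W_k^3}{h^2}
\lesssim\frac{\kappa I}{\theta^2}\sum_k\frac{W_k^3}{H_k^2\sigma_k}
\lesssim\frac{\kappa I}{\theta^2}\sum_k\nu_k\frac{W_k^3}{\sigma_k^3}
\lesssim\frac{\kappa(I\m(W))^3}{T^2}.
\]

\emph{Transmission.} An upload with time--bandwidth product $u$ costs
\[
\mathcal E_k(u)=\frac{N_0u}{g_k}\big(2^{s/u}-1\big).
\]
This function is decreasing in $u$. It is log-convex in $1/u$, because $(2^x-1)/x=\ln2\int_0^12^{xt}dt$. Let $(\mu,b,p)$ solve \eqref{prog}, and put $n_k=Ir_k(\mu)$ and $u_k=Tb_k/n_k$. Then
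\[
\mathcal E_k(u_k)\le p_kT/n_k\le p_k^{\max}H_kT/I,\qquad
\mathcal E_k(\infty)\le p_k^{\max}\tau_k\le2p_k^{\max}\sigma_kT/I.
\]
Write $H_k=2^J\sigma_k$. Give each upload of level $h=2^j\sigma_k$ the product $m_ju_k$, where $m_j=2(J+1)/(j+1)$. By log-convexity,
\[
\mathcal E_k(m_ju_k)\le\mathcal E_k(\infty)^{1-1/m_j}\mathcal E_k(u_k)^{1/m_j}
\le2^{(j+3)/2}p_k^{\max}\sigma_kT/I.
\]
Dividing by the duration $\theta h/2$ and summing over $j$ shows that the total power is at most $p_k^{\max}$.

Since $\eta_{k,h}\ge\frac17\sqrt{h/H_k}$, the expected number of these uploads is at most $Cn_k2^{-(J-j)/2}$. Also, $1\le m_j\le2(J-j+1)$. In expectation, there are thus at most $C\sum_kn_k$ jobs, the transmission energy is at most $CU(T)$, and the total time--bandwidth product is at most $C\sum_kn_ku_k\le CBT$.

Whenever the total bandwidth demand $b(t)$ exceeds $B$, slow the virtual clock by the factor $b(t)/B$. Divide all frequencies, bandwidths, and powers by the same factor. This restores feasibility, increases no energy, and does not change the iterates. The added time is at most the total time--bandwidth product divided by $B$.

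Abort when the time, either energy, or the number of jobs reaches $15$ times the bound on its expectation. By Markov's inequality, the probability of an abort or an inaccurate output is at most $5/15$. \hfill$\Box$

\section{Proof of Lemma \ref{groups}}\label{aD}
For each group we build a chain of $n=2\lceil c_0\alpha I\rceil$ stages. Stage $i$ has its own variable $x_i\in\mathbb R^{\bar d}$ and at most $K$ hidden orthonormal vectors. These are uniformly random and independent across stages and chains. A hidden vector $u$ of stage $i$ defines the \emph{hidden coordinate} $\langle u,\mathsf s_\rho(x_i)\rangle$, where
\[
\mathsf s_\rho(x)=x\big/\sqrt{1+\|x\|^2/\rho^2}.
\]
This map is bounded by $\rho$, is $1$-Lipschitz, and has second derivative $O(1/\rho)$. In this appendix, $\delta>0$ is a small tolerance. Neither $\rho$ nor $\delta$ depends on $\bar d$. Condition A1 asks for curvature in $[-1,Q-1]$.

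\subsection{Chain for a serial group}
Stage $i$ has one hidden vector $u_i$, with coordinate $\xi_i$. Put $\xi_0=3/2$, $m=\max\{1,\lfloor\sqrt{L_{\mathcal A}}\rfloor\}$, and $\beta=\min\{1,L_{\mathcal A}\}$. Define $q$ by $q(0)=0$ and $q'(t)=\min\{t_+,1\}$. Let $s_1=m$ and $s_i=m^2$ for $i>1$. Set
\[
V=V_0+V_{\rm odd}+V_{\rm even},\qquad V_0=\tfrac12\|x\|^2-2\sum_{i=1}^nq(\xi_i-2\delta),
\]
where $V_{\rm odd}$ and $V_{\rm even}$ are the sums of $s_iq(\xi_{i-1}-\xi_i-2\delta)$ over odd and even $i\le n$. Assign
\[
F_k=\frac\beta8\Big(V_0+\frac{V_{\rm odd}}{\pi_{\mathcal A}}\Big)\quad(k\in\mathcal A),\qquad
F_k=\frac\beta8\Big(V_0+\frac{V_{\rm even}}{1-\pi_{\mathcal A}}\Big)\quad(k\notin\mathcal A).
\]
Then $F=\beta V/8$. Up to errors that vanish as $\rho\to\infty$, $V_0$ has curvature in $[-1,1]$, and the other two parts have curvature in $[0,2m^2]$. Since $\beta m^2\le Q\pi_{\mathcal A}$ and $Q\ge2$, A1 holds for large $\rho$. Also, $V(0)-\inf V\le m+2n$.

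We claim that $\|\nabla V\|\ge\sqrt m/200$ whenever $|\xi_n|<\delta$. First consider $\rho=\infty$ and $\delta=0$, assuming only $\xi_n\le1$. Define $G_i=\langle u_i,\nabla_iV\rangle$, $\varphi_i=s_iq'(\xi_{i-1}-\xi_i)\ge0$, and $\varphi_{n+1}=0$. Let $j\ge0$ be the last index with $\xi_j\ge3/2$. For $j<i\le n$,
\begin{equation}\label{flux}
\varphi_{i+1}=\varphi_i+2q'(\xi_i)-\xi_i+G_i\ge\varphi_i+|\xi_i|/3-|G_i|.
\end{equation}
Suppose that $\|\nabla V\|\le\sqrt m/150$. Then any $2m$ of the numbers $|G_i|$ sum to at most $m/100$.

Some $i>j$ has $\varphi_i\ge m/10$. Otherwise $\xi_i\ge1.3$ for $j\le i\le\min\{n,j+m\}$. This forces $j+m<n$, and \eqref{flux} then gives $\varphi_{j+m+1}\ge m/3-m/100$, a contradiction.

Take the last $i$ with $\varphi_i\ge m/10$. By \eqref{flux}, $\varphi_l\ge9m/100$ for $i\le l\le\min\{n+1,i+2m\}$. Hence $i+2m\le n$, and $\xi_{l-1}-\xi_l\ge9/(100m)$ for $i<l\le i+2m$. It follows that $|\xi_l|+|\xi_{l+m}|\ge9/100$ for $i\le l<i+m$. Now \eqref{flux} gives $\varphi_{i+2m}\ge\varphi_i+3m/100-m/100$, contradicting the choice of $i$.

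For finite $\rho$ and positive $\delta$, the function $V-\frac12\|x\|^2$ has a Lipschitz constant depending only on $m$ and $n$. The claim thus holds outside a ball whose radius depends only on $m$ and $n$. Inside that ball, the coordinates and the gradient converge to those just analyzed, uniformly in $\bar d$. This proves the claim for large $\rho$ and all small $\delta$.

\subsection{Chain for a joint group}
Take $\rho=1$ and $\theta_k=L_k/\alpha$, so that $\sum_{\mathcal A}\theta_k^2=1$. An odd stage has one hidden coordinate $\xi_{k,i}$ for each $k\in\mathcal A$, and we put $\xi_i=\sum_{\mathcal A}\theta_k\xi_{k,i}$. An even stage has a single hidden coordinate $\xi_i$. In both cases, $\xi_i=\langle u_i,\mathsf s_1(x_i)\rangle$ for a unit vector $u_i$.

Let $\xi_0=1$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Define
\[
V_k=-\sum_{i\ \rm odd}\chi(\xi_{i-1})(\theta_k+\xi_{k,i}),\qquad
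V_{\rm even}=-\sum_{i\ \rm even}\chi(\xi_{i-1})(1+\xi_i).
\]
Within each sum, different terms involve disjoint variables. These functions therefore have $C_2$-Lipschitz gradients for a universal $C_2\ge1$. With $\lambda=\alpha/4-C_2L_{\mathcal A}/2$, assign
\[
6C_2F_k=\lambda\|x\|^2+\begin{cases}
Q\big(V_k+\frac{C_2}2\|x\|^2\big),&k\in\mathcal A,\\
\alpha V_{\rm even}/(1-\pi_{\mathcal A}),&k\notin\mathcal A.
\end{cases}
\]
The function multiplied by $Q$ has curvature in $[0,2C_2]$. Since $\alpha\le L_{\mathcal A}\le1$ and $\pi_{\mathcal A}\le1/2$, A1 holds. Moreover, $F=\alpha V/(6C_2)$, where
\[
V=\tfrac14\|x\|^2-\sum_{i=1}^n\chi(\xi_{i-1})(1+\xi_i),\qquad V(0)-\inf V\le2n.
\]

We claim that $\|\nabla V\|\ge1/8$ if $\xi_n<1/2$. Take the first $j$ with $\xi_j<1/2$. Write $\xi=\xi_j$, $y=\mathsf s_1(x_j)$, and $r=\sqrt{1+\|x_j\|^2}$. Then
\[
\nabla_jV=ay-b(u_j-\xi y),\qquad a=r/2\ge1/2,\qquad b\ge1/r.
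\]
Its inner product with $u_j$ is $a\xi-b(1-\xi^2)$. This is at most $-a/4$ if $\xi\le-1/2$ or $b\ge a$. Otherwise $|\xi|<1/2$, $b<a$, and $\|y\|^2=1-1/r^2>1/2$. The inner product with $y$ is then $a\|y\|^2-b\xi(1-\|y\|^2)\ge a/4$. This proves the claim.

\subsection{Combining the chains}
For either chain, the initial gap of $F$ divided by the square of its gradient lower bound is at most $C(1+n/\alpha)$. Since $\alpha\ge\min\{1,L_{\min}\}$, this is at most $I/4$ when $c_0$ is small and $C_0$ is large.

The rescaling $F_k\mapsto t^2F_k(\cdot/t)$ preserves this ratio and A1. Rescale a chain of weight $w$ so that its gradient bound is $2\epsilon\sqrt w$, and add the chains on orthogonal spaces. The total gap is at most $\epsilon^2I=\Delta$, so the instance is admissible. At a point with $\|\nabla F\|\le\epsilon$, the chains with $|\xi_n|<\delta$ have total weight at most $1/4$.

\subsection{What each party can know}
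Give $\xi_{k,i}$ mass $\theta_k^2$, and give every other hidden coordinate mass one. The \emph{share} of a user $k\in\mathcal A$ in an odd stage is $\xi_i$ for a serial group and $\xi_{k,i}$ for a joint group. The share of a user outside $\mathcal A$ in an even stage is $\xi_i$. All other shares are empty.

For a set $\mathcal L$ of hidden coordinates, call a stage \emph{open} if $\mathcal L$ contains mass at least $1/25$ of it. Stage $0$ is always open. In each chain, let $p$ be the last open stage. Let $\Gamma_k(\mathcal L)$ consist of $\mathcal L$ and, in each chain, all stages up to $p$ and the share of $k$ in stage $p+1$.

Where all coordinates outside $\mathcal L$ have magnitude below $\delta$, the formula for $F_k$ involves only hidden coordinates in $\Gamma_k(\mathcal L)$. For serial chains, this follows from the offsets $2\delta$. For joint chains, a closed stage has $|\xi_i|\le1/5+K\delta<1/4$ by Cauchy--Schwarz, so $\chi(\xi_i)$ vanishes locally.

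Attach to each party a set of hidden coordinates, its \emph{label}, which is initially empty. When an evaluation of user $k$ ends, add $\Gamma_k(\mathcal L)$ to that user's label, where $\mathcal L$ was its label at the start of the evaluation. When an upload ends, add to every label the label that the sender had at the start of the upload.

For each hidden coordinate $j$, let \emph{run $j$} use the same seed, but with that hidden vector replaced by zero. Given the other hidden vectors, the queries and output of run $j$ are independent of the true vector. The true vector is uniform on the unit sphere of a subspace of dimension at least $\bar d-K$. At each such point, the true coordinate $j$ therefore has magnitude at least $\delta$ with probability at most $\rho^2/(\delta^2(\bar d-K))$. For large $\bar d$, a union bound makes the probability of any such event smaller than $1/3$. We can thus fix hidden vectors and a seed for which none occurs and the real run succeeds.

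We claim that, while $j$ is absent from a party's label, that party has the same history in the real run and in run $j$. Argue by induction over completion times, for all $j$ together. Equal earlier histories give equal schedules, since uploads are scheduled by the BS and the BS's label is contained in all labels. An upload that does not add $j$ has the same content in both runs. Now consider an evaluation started with label $\mathcal L$. Its query also occurs in run $i$ for each $i\notin\mathcal L$, so all these coordinates have magnitude below $\delta$. If $j\notin\Gamma_k(\mathcal L)$, the two losses agree near the query and return the same answer. This proves the claim.

In particular, every coordinate absent from the BS's final label is below $\delta$ at the output. Hence that label meets stage $n$ in chains of total weight at least $3/4$.

\subsection{Counting reports}
Fix one of these chains. While the last open stage of the BS is $p$, neither a user's label nor its image under $\Gamma_k$ goes beyond stage $p+1$. Indeed, a user without a share in stage $p+1$ holds there only what the BS holds, so that stage is closed for it. A user with such a share has no share in stage $p+2$.

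The BS therefore opens the stages in order, at times $0=t_0<t_1<\dots<t_{n-1}$. No evaluation started before $t_p$ adds a coordinate of stage $p+1$.

Consider the users that report in $[t_p,t_{p+1}]$. Suppose that the union of their shares in stage $p+1$ has mass below $1/25$. By induction over events, their labels and the BS's label contain nothing of that stage outside this union, because the uploads of other users add nothing new to the stage. The stage would then be closed at $t_{p+1}$, a contradiction. Thus a quorum of $\mathcal A$ reports in this interval for each of the $n/2$ odd stages, and the group is served. \hfill$\Box$

\section{Proof of Lemma \ref{price}}\label{aE}
Ignore users with $c_k=0$. Make each user with $L_k>1/2$ a serial group, and give it the \emph{value} $c_k\sqrt{L_k}$. Divide the other users into classes according to $2^b\le c_k/L_k^2<2^{b+1}$. Sort each class by decreasing $L_k$. Cut it into consecutive joint groups with $L_{\mathcal A}\in[1/2,1]$, except that the last may be smaller. Give such a group the value $v_{\mathcal A}=2^b\alpha_{\mathcal A}^3$.

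A quorum of a joint group has total price at least $2^b\alpha_{\mathcal A}^2/25$. Serving any group therefore costs at least a constant times $I$ times its value. The groups are disjoint. Lemma \ref{groups}, with weights proportional to the values, gives
\[
\sum_kc_kn_k\gtrsim Iv,
\]
where $v$ is the sum of all values. It remains to find $\mu$ with $\sum_kc_kr_k(\mu)\lesssim\sqrt{\Lambda_c}\,v$.

For any $\mu$, we have $r_k\le\sqrt{L_k}$. The serial groups thus contribute at most $v$. If a joint group $\mathcal A$ follows $\mathcal A'$ in its class, then $\max_{\mathcal A}L_k\le\min_{\mathcal A'}L_k\le2\alpha_{\mathcal A'}^2$. Consequently,
\[
\sum_{\mathcal A}c_kr_k\le2^{b+1}\sum_{\mathcal A}L_k^{5/2}\le6v_{\mathcal A'}.
\]
Such groups contribute at most $6v$ in total.

Let $v_b$ and $\alpha_b$ be the value and strength of the first group of class $b$. On that group, set $\mu_k=w_bL_k^2/\alpha_b^2$, where the $w_b$ are proportional to $v_b^{2/3}$ and sum to one. Then $r_k\le\alpha_b/\sqrt{w_b}$, so the first groups contribute at most
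\[
2\Big(\sum_bv_b^{2/3}\Big)^{3/2}.
\]
With $J$ classes, H\"older's inequality bounds this by $2\sqrt J\,v$.

For the logarithmic bound, let $b_0$ be the highest class. Since $\pi_{\min}\le\alpha_b\le1$, we have $v_b\le2^{b-b_0}v/\pi_{\min}^3$. Classes more than $3\log_2(1/\pi_{\min})$ below $b_0$ therefore add only $O(v^{2/3})$ to the sum. H\"older's inequality on the remaining classes completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{conv}}\label{aF}
\emph{Time and computation.} For $a\in\{\tau,W\}$, let $\ell(t)=\sum_{k:a_k\ge t}L_k$ and
\[
\theta_a=\max_{t>0}\ t\min\{\ell(t),\sqrt{\ell(t)}\}.
\]
Take a maximizing $t$. Since every $\pi_k\le1/2$, the set $\{k:a_k\ge t\}$ contains a serial group with at least a quarter of its data. Lemma \ref{groups} gives a run with $n\gtrsim I\theta_a/t$ successive reports by users with $a_k\ge t$.

For $a=\tau$, this yields $T\ge nt\gtrsim I\theta_\tau$. For $a=W$, let the evaluations have durations $T_i$, so that $\sum_iT_i\le T$. By Jensen's inequality, their energy is at least
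\[
\sum_i\frac{\kappa t^3}{T_i^2}\ge\frac{\kappa(nt)^3}{T^2}\gtrsim\frac{\kappa(I\theta_W)^3}{T^2}.
\]

To compare $\theta_a$ with $\m(a)$, note that $\ell(t)\min\{t/\theta_a,t^2/\theta_a^2\}\le1$ for all $t$. Each dyadic range of the $a_k$ thus contributes at most $4$ to the left side of \eqref{mean} at $\theta=\theta_a$. The highest occupied range has $\ell\ge Q\pi_{\min}$, so the range $i$ places below it contributes at most $4\cdot2^{-i}/\pi_{\min}$. There are no more occupied ranges than types. The sum is therefore at most $C\Lambda$, which implies $\m(a)\le C\Lambda\theta_a$.

\emph{Transmission.} Let $\mathcal C$ be the set of vectors $n\ge0$ for which some $b,p\ge0$ satisfy
\[
Tb_k\log_2\Big(1+\frac{g_kp_k}{N_0b_k}\Big)\ge sn_k,\qquad p_k\le p_k^{\max},\qquad
\sum_kb_k\le B,\qquad T\sum_kp_k\le E.
\]
The rate is concave and homogeneous in $(b_k,p_k)$. Hence $\mathcal C$ is compact and convex. By averaging over time, it contains the vector of upload counts of every run.

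The set $\mathcal R=\{n:n\ge Ir(\mu)\text{ for some }\mu\}$ is closed, convex, and upward closed. If it were disjoint from $C\Lambda\,\mathcal C$, some $c\ge0$ would satisfy
\[
C\Lambda\max_{n\in\mathcal C}\sum_kc_kn_k<I\min_\mu\sum_kc_kr_k(\mu).
\]
Both sets are invariant under permutations of users of the same type. Averaging $c$ over these permutations preserves the inequality and ensures $\Lambda_c\le\Lambda$. For large $C$, this contradicts Lemma \ref{price}. The two sets therefore meet, which gives $U(C\Lambda T)\le C\Lambda E$. \hfill$\Box$

\section{Proof of Corollaries \ref{hom} and \ref{het}}\label{aG}
For identical users, $\Lambda=1$, $\m(1,\dots,1)=\sqrt Q$, and $I\sqrt Q\asymp S$. By symmetry and convexity, the uniform $\mu$ is optimal in \eqref{prog} and minimizes $\sum_kr_k(\mu)$. It gives $Ir_k\asymp S/\sqrt K$. Part 1 follows from Theorems \ref{ach} and \ref{conv} and from Lemma \ref{price} with unit prices.

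A serial group of $\lfloor K/2\rfloor$ users forces $\Omega(S)$ successive reports. In a round-based scheme, these require $\Omega(S)$ rounds. Each user then makes $\Omega(S)$ uploads and executes $\Omega(SW)$ cycles within time $T$. This proves part 2.

For part 3, take the $\lfloor K/2\rfloor$ users with the lowest frequencies as the serial group. The deadline forces the highest frequency in this group, and hence that of every other user, to be $\Omega(SW/T)$. Apply Lemma \ref{price} with price one on those other users and zero elsewhere. They perform $\Omega(\sqrt KS)$ evaluations, each costing $\Omega(\kappa W(SW/T)^2)$.

For Corollary \ref{het} with $\gamma=L$, we have $Q=2$. The inequalities $t-\frac14\le\min\{t,t^2\}\le t$ give $\m(a)\asymp\sum_k\pi_ka_k$. Since $\sum_k(L_k+\mu_k)=3$, H\"older's inequality gives
\[
\sum_kr_k(\mu)/g_k\gtrsim\Big(\sum_k(\pi_k/g_k)^{2/3}\Big)^{3/2}.
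\]
The choice $\mu_k\propto(\pi_k/g_k)^{2/3}$ attains this order. If $\gamma\le\pi_{\min}L$, then every $L_k\ge1$. In that case $\m(a)^2=\sum_kL_ka_k^2$ and $r_k\asymp\sqrt{L_k}$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{yang} Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, ``Energy efficient federated learning over wireless communication networks,'' \emph{IEEE Trans. Wireless Commun.}, 2021. arXiv:1911.02417.
\bibitem{tran} N. H. Tran, W. Bao, A. Zomaya, M. N. H. Nguyen, and C. S. Hong, ``Federated learning over wireless networks: Optimization model design and analysis,'' in \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{ala} A. Alahyane, C. Comte, and M. Jonckheere, ``Optimization trade-offs in asynchronous federated learning: A stochastic networks approach,'' arXiv:2603.26231, 2026.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
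\bibitem{natasha} Z. Allen-Zhu, ``Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter,'' in \emph{Proc. ICML}, 2017.
\bibitem{lan} G. Lan and Y. Yang, ``Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization,'' \emph{SIAM J. Optim.}, 2019.
\bibitem{condat} L. Condat and P. Richt\'arik, ``Convergence analysis of the PAGE stochastic algorithm for weakly convex finite-sum optimization,'' preprint, 2025.
\bibitem{zhougu} D. Zhou and Q. Gu, ``Lower bounds for smooth nonconvex finite-sum optimization,'' in \emph{Proc. ICML}, 2019.
\bibitem{han} Y. Han, G. Xie, and Z. Zhang, ``Lower complexity bounds of finite-sum optimization problems: The results and construction,'' \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{dense} ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' preprint, 2026. Cited from memory; no proof here depends on it.
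\bibitem{freya} A. Tyurin, K. Gruntkowska, and P. Richt\'arik, ``Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations,'' arXiv:2405.15545, 2024.
\bibitem{maranjyan} A. Maranjyan, ``First provably optimal asynchronous SGD for homogeneous and heterogeneous data,'' arXiv:2601.02523, 2026.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{katyusha} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{even} M. Even \emph{et al.}, ``A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{jaillet} J. Zhang and P. Jaillet, ``Multi-timescale primal dual hybrid gradient with application to distributed optimization,'' arXiv:2506.15387, 2025.
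\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points,'' Parts I and II, \emph{Math. Program.}, 2020 and 2021.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
\end{thebibliography}
\end{document}
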